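# Feasible sets of optimal power flow with transient stability constraints on an unlimited horizon, and noncomputability of the critical clearing time

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which sets are feasible sets of optimal power flow with transient stability constraints (OTS), for the classical multimachine model with rational data and a rotor angle limit imposed for all time. In every dimension they are exactly the effectively closed subsets of the dispatch box. All of them arise from one lossless inductive network, depending only on the dimension and the angle bounds, by an arbitrarily small change of the transfer admittances and a suitable choice of damping and injections. The operating points are exponentially stable with small angles, and the disturbance is a resistive fault at one machine. It follows that the available transfer capability and the critical clearing time can be noncomputable numbers, and that the error caused by a finite study period can tend to zero more slowly than every computable rate. The main tool is an exact realization of polynomial amplitude equations on an attracting invariant manifold of the swing equations. The networks are large, lightly damped and specially tuned, so the results concern the worst case.

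**Keywords** Optimal power flow (OPF) · Transient stability constraint (TSC) · Semi-infinite programming (SIP) · Critical clearing time (CCT) · Computability

## 1 Introduction

In the classical model, a power system with $N$ machines and uniform damping obeys the swing equations

$$M_i(\ddot\delta_i+\gamma\dot\delta_i)=P_i(p)-\sum_{j=1}^N\big(G_{ij}\cos\delta_{ij}+B_{ij}\sin\delta_{ij}\big)-d_i(t). \tag{1.1}$$

Here $\delta_i$ is a rotor angle, $\delta_{ij}=\delta_i-\delta_j$, and $G+\mathrm iB$ is the reduced admittance matrix with the internal voltages absorbed. The injections $P_i$ are affine in a dispatch vector $p\in\mathcal P=[0,1]^m$. The disturbance is a shunt conductance $\varepsilon$ at one machine $i_0$, removed at the clearing time $\tau$. Thus $d_{i_0}(t)=\varepsilon$ for $0\le t<\tau$, and $d_i(t)=0$ otherwise. The system starts at rest at an operating point $\bar\delta(p)$.

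Let $\delta_c=\sum M_i\delta_i/\sum M_i$ be the center of inertia. Optimal power flow with transient stability constraints (OTS) is the problem

$$\min_{p\in\mathcal P}\ c(p)\qquad\text{s.t.}\quad \theta(t):=\max_i|\delta_i(t)-\delta_c(t)|\le\delta_{\max},\quad t\in[0,T]. \tag{1.2}$$

Chen et al. [5] treated OTS as a semi-infinite program (SIP). Tong, Wu and Zhou [16] gave a convergent iterative method for its KKT system and applied it to available transfer capability (ATC) and economic dispatch. They proposed problems with variable and critical clearing time (CCT) for further study. Later methods are surveyed in [1].

The study period $T$ is chosen by the user, whereas stability concerns the whole future. The problem one wants to solve is therefore (1.2) with $T=\infty$. One may try to take $T$ long enough, or to certify the remaining motion by an energy or Lyapunov function. Lossy systems have no general energy function [6], and guaranteed multimachine margins are still being sought [12]. These difficulties do not exclude some other convergent method. Neither does the strong NP-hardness of static power flow feasibility [2], since that problem is decidable.

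Stronger obstructions are known for general differential equations. Zhong [18] and Graça and Zhong [8] constructed hyperbolic sinks with noncomputable basins, in the latter case for an analytic system. Korda [10] proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu and Liu [14] proved the same for global asymptotic stability of homogeneous ones. These constructions are free to design the vector field and to use specially prepared states. In (1.1) the interactions are pairwise, sinusoidal and reciprocal, and the only available states are those produced by a fault.

We show that OTS with $T=\infty$ is nevertheless as complicated as it could be. Simulation eventually detects any violation, so for rational data the infeasible dispatches form an effectively open set. Theorem 5.2 says that there is no other restriction. This remains true arbitrarily near one lossless inductive network, with exponentially stable operating points and with small angles along all feasible trajectories. For suitable large, lightly damped systems with rational data, we deduce the following.

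- The ATC is noncomputable. Its finite-horizon error eventually exceeds any given computable sequence decreasing to zero.
- Every sound algorithmic certification method misses a whole interval of feasible transfers.
- The CCT is noncomputable, whether it is defined by the angle limit or by return to the operating point.

The main step is Theorem 4.1. It shows that small transfer conductances can make the amplitudes of electromechanical oscillations follow prescribed polynomial equations exactly, up to a change of time, on a locally attracting manifold.

Several auxiliary ideas come from earlier work. Computation by polynomial differential equations is well developed [3]. We use Richardson's passage from Diophantine equations to functions of one variable [13], and alternating gates as in Branicky [4]. Restarts of growing length, and the form of Poincaré compactification in Sect. 3.2, appear in [10]. Tao [15] studied embeddings of flows into second-order equations with a freely chosen potential.

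Section 2 fixes the class of problems and proves the necessary conditions. Section 3 constructs a polynomial system with prescribed outcomes, and Sect. 4 realizes it in a power system. Section 5 contains the characterization and the applications to ATC and CCT. Section 6 discusses the scope of the results.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $DX$ for the Jacobian of $X$. The letter $C$ denotes positive constants that may change from line to line. We abbreviate "recursively enumerable" to r.e.

## 2 Formulation of OTS problems with an unlimited horizon

This section specifies the systems under study and the facts from computability theory that we use.

### 2.1 Systems and outcomes

Fix numbers $0<\eta<\delta_{\max}$. The first may be very small and the second very large.

**Assumption 2.1**

(i) The numbers $M_i,\gamma,\varepsilon>0$, the symmetric matrices $G,B$, and the coefficients of $P$ are rational. The matrix $G$ is positive semidefinite.

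(ii) The operating point $\bar\delta(p)$ is a computable function of $p\in\mathcal P$. It is an equilibrium of the undisturbed system, exponentially stable modulo common rotation, and $\max_i|\bar\delta_i-\bar\delta_c|<\eta$.

Adding the same constant to $G_{ii}$ and $P_i$ does not change (1.1). Hence semidefiniteness of $G$, and positivity of the $P_i$, can always be arranged by local loads. Because damping is uniform, (1.1) induces an equation for $\delta$ modulo constants. Convergence always refers to that equation.

For given $(\tau,p)$ we say that the system

- *recovers* if $\sup_{t\ge0}\theta(t)<\eta$ and the state converges to the operating point;
- *oscillates* if $\sup_{t\ge0}\theta(t)<\eta$ and the state does not converge to the operating point;
- *fails* if $\theta(t)>\delta_{\max}$ for some $t$.

The feasible set of (1.2) with $T=\infty$ consists of the dispatches that do not fail. In the systems constructed below, these three outcomes exhaust all the cases considered.

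A *lossless inductive network* consists of inertias $M_i$ and symmetric susceptances $B^0_{ij}\ge0$, $i\ne j$, with a connected graph. A system is *$\rho$-close* to it if it has the same inertias and

$$|G_{ij}|+|B_{ij}-B^0_{ij}|\le\rho\qquad(i\ne j).$$

The small terms may have either sign. This requires no active network element. Indeed, join two machines by a path of six lines of admittance $-\mathrm ib$, with a resistive load $2bs$ at each of the five inner buses. Eliminating these buses gives the transfer admittance $\mathrm ib/U_5(1+\mathrm is)$, where $U_5$ is the Chebyshev polynomial of the second kind. The argument of $U_5(1+\mathrm is)$ runs through $[0,5\pi/2)$ for $s\ge0$, so every nonzero complex value occurs.

### 2.2 Necessary conditions

A real number is *computable* if an algorithm approximates it to any requested accuracy. A subset of a rational box is *effectively open* if it is the intersection of the box with an r.e. union of rational open balls. Its complement in the box is *effectively closed*.

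We use standard facts of computable analysis [17]. Computable functions are continuous, send computable points to computable points, and have effectively open positivity sets. Computability is preserved by maximization over a compact interval, by uniform limits with a computable rate, and by solving a Lipschitz differential equation over a bounded time.

We also use the following two results.

**(F1)** [11] For each $l$ there is an integer polynomial $D$ such that every r.e. subset of $\mathbb Z^l$ equals $\{n:\ D(a,n,n'')=0\text{ for some integer vector }n''\}$ for some integer $a$.

**(F2)** [7] Chaitin's number $\Omega\in(0,1)$ is the limit of a computable increasing sequence of rationals, and it is Martin-Löf random. In particular, for every computable rational sequence $(q_n)$, the inequality $|\Omega-q_n|\le2^{1-n}$ holds for only finitely many $n$. Thus $\Omega$ is noncomputable.

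**Proposition 2.1** *Under Assumption 2.1, for rational $\tau$, the recovering dispatches and the failing dispatches form disjoint effectively open subsets of $\mathcal P$.*

*Proof* Disjointness is clear. The function $\max_{[0,T]}\theta$ is computable in $(T,p)$. Failure means that it exceeds $\delta_{\max}$ for some integer $T$, which is an effectively open condition.

By exponential stability and compactness of $\mathcal P$, there is a rational radius with the following property. Every undisturbed orbit starting within that radius of the operating point converges to it and has $\sup\theta<\eta$. Recovery means that, for some integer $T>\tau$, the state at time $T$ is strictly within this radius and $\max_{[0,T]}\theta<\eta$. This is also effectively open. □

## 3 Polynomial system with prescribed outcomes

Put $\mathcal K=[0,3]\times\mathcal P$ and write $\lambda=(s,p)\in\mathcal K$. The extra coordinate $s$ will record the clearing time. This section builds a system that decays on one effectively open subset of $\mathcal K$ and blows up on another.

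All polynomials in this section have rational coefficients. *Their numbers of variables, and bounds for their degrees, depend only on $m$.*

### 3.1 Detection of an effectively open set

**Lemma 3.1** *Let $U\subset\mathcal K$ be effectively open. There is a polynomial system $\dot y=Q(y,\lambda)$ with a rational initial point $y^0$ whose solution exists for all $t\ge0$ and satisfies*

$$y_1(t)\le0\ \text{ for all }t\quad\text{if }\lambda\notin U,\qquad\quad y_1(t)\to+\infty\quad\text{if }\lambda\in U.$$

*Proof* Let $\mathcal N$ be the set of $(n_0,n')\in\mathbb Z\times\mathbb Z^{m+1}$ such that $n_0\ge1$ and

$$\{\lambda\in\mathcal K:\ |n_0\lambda-n'|\le2\}\subset U.$$

By compactness, this inclusion holds exactly when finitely many of the balls defining $U$ cover the left side. Such a covering is decidable, so $\mathcal N$ is r.e. Represent it by (F1), suppress the parameter $a$, and let $D_0$ be the degree of the universal polynomial. For a real vector $u=(u_0,u',u'')$ define

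$$\Phi(u,\varpi,\lambda)=|u_0\lambda-u'|^2+4D(u)^2+C_0(1+|u|^2)^{D_0}\sum_i\sin^2(\varpi u_i).$$

Suppose that $\Phi(u,\pi,\lambda)\le1$. A nearest integer vector $n$ then satisfies $|u-n|^2\le C_0^{-1}(1+|u|^2)^{-D_0}$. For a large integer $C_0$ this gives $|D(n)-D(u)|<1/2$ and $|n_0\lambda-n'|\le2$. Since $|D(u)|\le1/2$, we get $D(n)=0$, and so $\lambda\in U$.

Conversely, let $\lambda\in U$. Dirichlet's approximation theorem gives arbitrarily large $n_0$ with $|n_0\lambda-n'|\le1/4$. For large $n_0$ the pair lies in $\mathcal N$. Hence $\Phi(n,\pi,\lambda)\le1/16$ for some integer vector $n$.

Now put $u_i(t)=t\sin(t^{2i+2})$ for $i=0,1,\dots$. This curve approaches any given point along a sequence of times tending to infinity. To see this, start at a large time $t$ and adjust the coordinates in order. A time shift of size $O(t^{-2i-1})$ gives $u_i$ its desired value and changes the earlier coordinates by $O(1/t)$.

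Let $\varpi(t)=2\arctan\sinh t$ and $\Phi_t=\Phi(u(t),\varpi(t),\lambda)$. Since $\varpi(t)\to\pi$ exponentially, $\Phi_t-\Phi(u(t),\pi,\lambda)\to0$ uniformly in $\lambda$. Define

$$y_1(t)=-C_1+\int_0^t e^{t'(1/2-\Phi_{t'})}\,dt'.$$

If $\lambda\notin U$, then $\Phi_t\ge3/4$ after a time independent of $\lambda$. A large integer $C_1$ therefore makes $y_1\le0$. If $\lambda\in U$, then $\Phi_t\le1/8$ at arbitrarily large times $t$. The derivative of $\Phi_t$ grows at most polynomially, so $\Phi\le1/4$ on the corresponding intervals $[t,t+t^{-C}]$. Hence $y_1\to\infty$.

Finally, take as components of $y$ the functions

$$y_1,\ \ t,\ \ \sin t^{2i+2},\ \ \cos t^{2i+2},\ \ \tanh t,\ \ \operatorname{sech}t,\ \ \varpi,\ \ \sin\varpi u_i,\ \ \cos\varpi u_i,\ \ e^{t(1/2-\Phi_t)}.$$

Their derivatives are polynomials in these functions and $\lambda$, and their initial values are integers. □

### 3.2 Restart approach

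A fault cannot be expected to produce an exact initial point. We remove that requirement by restarting the computation repeatedly. Fix disjoint effectively open sets $U^+,U^-\subset\mathcal K$.

**Lemma 3.2** *There are a polynomial system $\dot v=V(v,\lambda)$, two components $\ell^+,\ell^-$ of $v$, and an open ball $\mathcal B$ with center $v^0$, such that the following hold for all $v(0)\in\mathcal B$ and $\lambda\in\mathcal K$.*

(i) *$|v(t)|_\infty\le5$ and $0<\ell^\pm(t)<1$ for all $t\ge0$.*

(ii) *For each sign, $\ell^\pm(t)\to1$ if $\lambda\in U^\pm$, and $\ell^\pm(t)\le1/10$ for all $t$ if $\lambda\notin U^\pm$.*

*Proof* Join the systems of Lemma 3.1 for $U^+$ and $U^-$ into one system $\dot y=Q(y,\lambda)$, with outputs $y^\pm$ and degree at most $D_1\ge2$. For $u=(z,w)$ with $w$ scalar, define the polynomials

$$\tilde Q(u)=\big(w^{D_1}Q(z/w,\lambda),\,0\big),\qquad W(u)=c\big(|u|^2\tilde Q-(u\cdot\tilde Q)u\big),\qquad O^\pm(u)=c|u|^2w^{D_1-2}z^\pm.$$

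Choose a rational $c>0$ so small that $W$ has Lipschitz constant at most $1/2000$ on the unit ball, for all $\lambda$. Let $u^0$ be a positive rational multiple of $(y^0,1)$ in that ball, and let $\hat u$ be the orbit of $W$ from $u^0$.

Along $\hat u$ the norm is constant and $w>0$. Moreover $z/w=y(\hat t)$, where $d\hat t/dt=c|u|^2w^{D_1-1}$. We have $\hat t\to\infty$, because $y$ is bounded on bounded intervals. Also $O^\pm(\hat u)\,dt=y^\pm\,d\hat t$. Hence

$$\mathcal I^\pm(t):=\int_0^tO^\pm(\hat u)\,dt'$$

is nonpositive if $\lambda\notin U^\pm$, and tends to $+\infty$ if $\lambda\in U^\pm$.

Let $v=(g,\zeta,a,b,u,\ell^+,\ell^-)$, with $\zeta\in\mathbb C=\mathbb R^2$, satisfy

$$\begin{aligned}
\dot g&=-g^2, &\dot\zeta&=\mathrm ig\zeta,\\
\dot a&=a(1-a)\big(\operatorname{Re}((1+\mathrm i)\zeta)-1\big), &\dot b&=b(1-b)\big(-\operatorname{Re}((1+\mathrm i)\zeta)-1\big),\\
\dot u&=aW(u)-b(u-u^0), &\dot\ell^\pm&=\ell^\pm(1-\ell^\pm)\,aO^\pm(u).
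\end{aligned}$$

Consider initial data with $g\in[\frac12,2]$, $|\zeta|\in[3,5]$, $a,b\in[\frac14,\frac34]$, $|u|\le1$ and $\ell^\pm\in(0,1)$. The unit ball is invariant for $u$, so (i) holds. The constants $C$ below are uniform in these data and in $\lambda$.

Put $\tilde t=1/g=t+1/g(0)$ and $\operatorname{logit}a=\log(a/(1-a))$. Since $d(\tilde t\zeta)/dt=(1+\mathrm i)\zeta$,

$$\operatorname{logit}a=\tilde t(\operatorname{Re}\zeta-1)+O(1),\qquad \operatorname{logit}b=\tilde t(-\operatorname{Re}\zeta-1)+O(1).$$

Consecutive zeros of $\operatorname{Re}\zeta$ satisfy $\tilde t_{n+1}=e^\pi\tilde t_n$. Call $[\tilde t_n,\tilde t_{n+1}]$ a *run* if $\operatorname{Re}\zeta\ge0$ there, and a *reset* otherwise. We have $|\operatorname{Re}\zeta|\ge2$ on $[e^{\pi/4}\tilde t_n,e^{3\pi/4}\tilde t_n]$, an interval longer than $8\tilde t_n$. Therefore, on a run,

$$b\le Ce^{-\tilde t}\qquad\text{and}\qquad\int a\,dt\ge8\tilde t_n-C.$$

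On a reset the same holds with $a$ and $b$ exchanged.

It follows that $|u-u^0|\le Ce^{-\tilde t_n}$ at the end of a reset $[\tilde t_n,\tilde t_{n+1}]$. During the next run, let $A(t)$ be the integral of $a$ from the start of that run. Gronwall's inequality and $e^{2\pi}<1000$ give

$$|u(t)-\hat u(A(t))|\le Ce^{-\tilde t_n}e^{\tilde t_{n+2}/2000}\le Ce^{-\tilde t_n/2}.$$

These errors are integrable over the union of all runs. The resets and the first two intervals contribute $O(1)$ to $\int aO^\pm(u)\,dt$. Consequently

$$\Big|\operatorname{logit}\ell^\pm(t)-\operatorname{logit}\ell^\pm(0)-\sum_n\mathcal I^\pm(A_n(t))\Big|\le C,$$

where $A_n(t)$ is the integral of $a$ over the part of the $n$th run before time $t$.

If $\lambda\in U^\pm$, then $\mathcal I^\pm$ is bounded below and the contributions of completed runs tend to infinity. So $\ell^\pm\to1$. Otherwise the sum is nonpositive, and $\ell^\pm\le1/10$ provided $\ell^\pm(0)$ is below a fixed small constant. Choose $\mathcal B$ inside the resulting set of initial data. □

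### 3.3 Amplitude equations

Number the components of $v$ from $3$ to $d$, and introduce $J\in\mathbb R^d$ by

$$J_1=r,\qquad J_2=rs,\qquad J_j=r(6+v_j)\quad(j\ge3).$$

Call $J$ *admissible* if $0<r<5/2$, $0<s<3$ and $v\in\mathcal B$.

**Proposition 3.1** *There is a polynomial system*

$$\dot J_j=\mathcal F_j(J,p):=J_jf_j(J,p),\qquad f_j(0,p)=-6,\qquad j=1,\dots,d, \tag{3.1}$$

*whose orbits from admissible points have the following properties, with $\lambda=(s,p)$.*

(i) *$s$ is constant, $0<J_j\le11r$, and $\dot r\ge r^2$ whenever $r\ge4$.*

(ii) *If $\lambda\notin U^+$, then $r<5/2$ for all time.*

(iii) *If $\lambda\notin U^-$ and $r(0)>3/2$, then $r$ stays above $3/2$.*

(iv) *If $\lambda\in U^-$, then $J\to0$.*

(v) *If $\lambda\in U^+$ and $r(0)>3/2$, then $r\to\infty$ in finite time.*

*Proof* Let $\psi(r)=(r-1)(r-2)(r-3)$, and consider

$$\dot r=r\big[(1+r^K)\psi(r)+2r^K(\ell^+-\ell^-)\big],\qquad \dot s=0,\qquad \dot v=r^K\prod_j(6+v_j)\;V(v,\lambda).$$

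For an integer $K>d+\deg V$, the factor $r^K$ clears all denominators in the coordinates $J$. The system then has the form (3.1). Fix a cube $\mathcal O$ centered at $0$ on which every $f_j\le-1$, for all $p$. Orbits entering $\mathcal O$ tend to $0$.

The variable $v$ follows an orbit of Lemma 3.2 at speed at least $r^K$. Write

$$\frac{\dot r}{r(1+r^K)}=\psi(r)+h(r)(\ell^+-\ell^-),\qquad h(r)=\frac{2r^K}{1+r^K}. \tag{3.2}$$

Here $0<h<2$, and $h\ge1$ for $r\ge1$. Statement (i) follows from $\psi\ge6$ on $[4,\infty)$. Statements (ii) and (iii) follow from $\psi(5/2)=-3/8$ and $\psi(3/2)=3/8$, since $3/8>2/10$.

For (iv), suppose that the orbit never enters $\mathcal O$. Then $r$ is bounded away from zero, so $\ell^-\to1$ and eventually $\ell^--\ell^+\ge4/5$. Since $\psi\le0$ on $[0,1]$ and $|\psi|<2/5$ on $[1,3]$, the right side of (3.2) is eventually below a negative constant. This forces $r\to0$, a contradiction.

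For (v), suppose that the solution is global. By (iii), eventually $\ell^+-\ell^-\ge4/5$. The right side of (3.2) is then at least $2/5$, which forces blow-up. So the solution is not global, and (i) gives $r\to\infty$. □

## 4 Realization by power systems

In this section $f_1,\dots,f_d$ are arbitrary rational polynomials in $(J,p)$ of degree at most a fixed $D_2$, and $\mathcal F_j=J_jf_j$. We first realize $\mathcal F$ in a second-order equation. We then embed that equation in (1.1), and finally stabilize the embedding.

### 4.1 Oscillation modes

Let $\Pi=\{u\in\mathbb R^3:u_1+u_2+u_3=0\}$. Let $\alpha_n$ be the orthogonal projection of the $n$th unit vector onto $\Pi$, so that $\alpha_n\cdot u=u_n$. With indices modulo 3, define

$$X^*(u)_n=\sin u_{n+1}-\sin u_{n-1},\qquad I(u)=3-\sum_n\cos u_n,\qquad \vartheta(I)=\Big(1-\frac I4\Big)\Big(1-\frac{2I}9\Big).$$

The field $X^*$ is the classical hexagonal cellular flow. The map $DX^*(0)$ generates rotation of $\Pi$ at frequency $\sqrt3$. We have $I(u)\le|u|^2/2$ everywhere, and $I(u)\ge|u|^2/3$ for $|u|\le1$.

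**Lemma 4.1** *We have $X^*\cdot\nabla I=0$ and*

$$DX^*X^*=-\frac32\sum_n\alpha_n\sin u_n-\frac12\sum_{n<l}(\alpha_n-\alpha_l)\sin(u_n-u_l). \tag{4.1}$$

*There is also a trigonometric polynomial field $Z$ on $\Pi$, with rational coefficients, such that $Z\cdot\nabla I=I\,\vartheta(I)$.*

*Proof* Write $s_n=\sin u_n$ and $c_n=\cos u_n$. The first identity is $\sum s_n(s_{n+1}-s_{n-1})=0$. Using $\sum u_n=0$, we find

$$(DX^*X^*)_n=-s_n(1+c_{n+1}+c_{n-1}).$$

The product formula for $\sin\cdot\cos$ turns this into (4.1).

The derivative of $I$ along $\alpha_n-\alpha_l$ is $s_n-s_l$. So it suffices to show that $I\vartheta(I)$ lies in the ideal generated by these differences. Work modulo this ideal, let $s$ be the common class of the $s_n$, and put $c=\sum c_n=3-I$.

The identity $s_1=-s_2c_3-c_2s_3$ gives $s(1+c_2+c_3)\equiv0$. Summing cyclically, $s(3+2c)\equiv0$. The identities $c_n^2\equiv1-s^2$ and $c_2c_3\equiv c_1+s^2$ give $c^2\equiv3+2c+3s^2$. Therefore

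$$36\,I\vartheta(I)=(3-c)(1+c)(3+2c)\equiv-3s^2(3+2c)\equiv0.\qquad\square$$

Expanding $Z\cdot\nabla I=I\vartheta(I)$ at the origin shows that $Z(0)=0$ and that $DZ(0)$ has symmetric part $\frac12\mathrm{Id}$.

Let $E=\mathbb R^{m+1}\times\Pi^d$, with points $\xi=(q,x)$, where $q=(q_0,\dots,q_m)$ and $x=(x_1,\dots,x_d)$. Let

$$\Lambda=\mathbb Z^{m+1}\times(\mathbb Z\alpha_1+\mathbb Z\alpha_2)^d.$$

Put $\nu_2=1$ and $\nu_j=2$ for $j\ne2$. Define a set $\mathcal R\subset\Lambda$ of *roots*, with weights $w_\alpha$, as follows:

- the unit vectors of $\mathbb R^{m+1}$, with weight $1$;
- the vectors $\alpha_n$ in the $j$th plane, with weight $3\nu_j^2/2$;
- the vectors $\alpha_n-\alpha_l$, $n<l$, in the $j$th plane, with weight $\nu_j^2/2$.

Set

$$F^0(\xi)=-\sum_{\alpha\in\mathcal R}w_\alpha\,\alpha\sin(\alpha\cdot\xi).$$

For $k\in\Lambda$ and $\alpha\in\mathcal R$, the number $2k\cdot\alpha/|\alpha|^2$ is an integer. The reflections in the roots generate a finite group $\mathcal G$ preserving $\Lambda$. It contains the sign change of each $q$-coordinate and of each plane.

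Take positive rationals $\gamma,\sigma,c_1,\dots,c_d$ and $\varepsilon<1$, and an angle $\varphi\in(0,1)$ with rational sine and cosine. Put $I_j=I(x_j)$ and $J_j=I_j/(c_j\varepsilon^2)$. Define $X=X^0+\sigma Y$ by

$$X^0_j=\nu_jX^*(x_j),\qquad Y_j=Z(x_j)\,f_j\Big(J,\frac{\sin q_1}{\varepsilon},\dots,\frac{\sin q_m}{\varepsilon}\Big)\prod_{i\ne j}\vartheta(I_i).$$

At $q=\bar q(p):=(\varphi,\arcsin\varepsilon p_1,\dots,\arcsin\varepsilon p_m)$, Lemma 4.1 shows that $\dot x=X$ implies

$$\dot J=\sigma\,\Theta(J)\,\mathcal F(J,p),\qquad \Theta(J)=\prod_i\vartheta(c_i\varepsilon^2J_i). \tag{4.2}$$

Note that $2^{-d}\le\Theta\le1$ when all $I_i\in[0,1]$.

Conductances produce only even forces. We use the bias angle $q_0$ to obtain odd ones. Split

$$D_xX\,X+\gamma X-DX^0X^0=R^{\rm e}+R^{\rm o}$$

into its even and odd parts as a function of $\xi$, and set

$$F^1(\xi)=\Big(0,\ R^{\rm e}+\frac{\sin q_0}{\sin\varphi}R^{\rm o}\Big),\qquad \bar P(p)=\big((\sin\varphi,\varepsilon p),\,0\big).$$

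Then $F^1$ is an even trigonometric polynomial with rational coefficients. Its frequencies lie in a finite subset of $\Lambda$ depending only on $m,d,D_2$. By (4.1), the equation

$$\ddot\xi+\gamma\dot\xi=\bar P(p)+F^0(\xi)+F^1(\xi) \tag{4.3}$$

has the invariant manifold $\{q=\bar q,\ \dot q=0,\ \dot x=X(x,\bar q)\}$, which contains the equilibrium $(\bar q,0)$.

### 4.2 Lattice network

Fix an integer $R_0\ge2\delta_{\max}+2$. Choose a finite $\mathcal G$-invariant set $H\subset\Lambda\setminus\{0\}$ containing

- all possible nonzero frequencies of $F^1$;
- the basis of $\Lambda$ formed by the unit vectors and the vectors $\alpha_1,\alpha_2$ of each plane;
- the vectors $R_0\alpha_n$ of each plane.

Let $\mathcal Z=\sum_{h\in H}[0,h]$ be the Minkowski sum of the segments. The points of $S=\Lambda\cap2\mathcal Z$ are called *sites*. A machine at site $k$ will have angle $k\cdot\xi$.

**Lemma 4.2**

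(i) *There are $\mathcal G$-invariant positive integers $M_k$ and symmetric rationals $b_{kl}\ge0$, for $k,l\in S$, such that*

$$-\sum_lb_{kl}\sin((k-l)\cdot\xi)=M_k\,k\cdot F^0(\xi).$$

*The graph of $b$ is connected, and $b_{kl}=0$ unless $k-l\in\pm\mathcal R$.*

(ii) *There are symmetric numbers $g_{kl}$, which are rational linear functions of the coefficients of $F^1$, such that*

$$-\sum_lg_{kl}\cos((k-l)\cdot\xi)=M_k\,k\cdot F^1(\xi).$$

(iii) *A function $\psi$ on $S$ is affine if $\Delta_h\psi(k):=\psi(k+h)-2\psi(k)+\psi(k-h)$ vanishes whenever $k,k\pm h\in S$.*

*Proof* (i) Define the Laurent polynomial

$$M(z)=\sum_kM_kz^k=\prod_{h\in H}(1+z^h)\sum_{k\in\Lambda\cap\mathcal Z}z^k.$$

It is $\mathcal G$-invariant and its support lies in $S$. Conversely, write $k\in S$ as $\sum t_hh$ with $0\le t_h\le2$. Subtracting the vectors $h$ with $t_h>1$ leaves a point of $\Lambda\cap\mathcal Z$. Hence $M_k>0$.

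For $\alpha\in\mathcal R$ put

$$b_{k,k+\alpha}=w_\alpha\sum_{j\ge1}M_{k+j\alpha}\,(k+j\alpha)\cdot\alpha.$$

Reflection in $\alpha$ preserves the line $k+\mathbb Z\alpha$, so the sum over all $j\in\mathbb Z$ is zero. By convexity, the sites on this line are consecutive. Since $(k+j\alpha)\cdot\alpha$ increases with $j$, the number $b_{k,k+\alpha}$ is positive when both ends are sites, and zero otherwise. The required identity follows from

$$b_{k,k+\alpha}-b_{k-\alpha,k}=-w_\alpha M_k\,k\cdot\alpha.$$

For a site $k\ne0$ there is $\alpha\in\pm\mathcal R$ with $2k\cdot\alpha/|\alpha|^2\ge2$. For a nonzero integer coordinate this is clear. For a nonzero planar component, take a vector $\pm\alpha_n$ within $30^\circ$ of it; the integer in question is then at least $\sqrt3$. Reflection and convexity give $k-\alpha\in S$, and $|k-\alpha|<|k|$. So every site is connected to $0$.

(ii) By linearity it suffices to treat $F^1=c\cos(h\cdot\xi)$ with $c\in E$. If $h=0$, take $g_{kk}=-M_k\,k\cdot c$. Otherwise $\pm h\in H$, so $(1+z^h)^2$ divides $M(z)$. Applying the derivation $z^k\mapsto(k\cdot c)z^k$ gives

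$$-\sum_kM_k(k\cdot c)z^k=(1+z^h)\sum_kg_kz^k$$

with finitely many nonzero $g_k$. On each line parallel to $h$, comparison of the extreme terms and convexity show that $g_k\ne0$ implies $k,k+h\in S$. Set $g_{k,k+h}=g_{k+h,k}=g_k$.

(iii) In the chosen basis, $S$ contains the cube of vectors with entries in $\{-1,0,1\}$. The differences along basis vectors show that $\psi$ is affine in each coordinate on this cube. The differences along sums of two basis vectors then remove all mixed terms. So $\psi$ is affine on the cube.

For any site $k$, round the coordinates of $k/2$ toward zero to obtain $k'$. Then $k'$ is the midpoint of $k$ and a point $c$ of the cube. Thus $k'\in S$ and $\psi(k)=2\psi(k')-\psi(c)$. Induction on the largest absolute coordinate completes the proof. □

Fix $\varphi$ so that $\varphi\max_{k\in S}|k_0|\le\min(1,\eta/2)$, where $k_0$ is the $q_0$-coordinate of $k$.

Let $\mathcal T$ be the set of pairs $(k,h)$ with $h\in\Lambda\setminus\{0\}$ and $k,k\pm h\in S$. Put $n=|\mathcal T|+1$. At each site $k$ place $n$ machines $(k,\iota)$, $\iota=1,\dots,n$, each with inertia $M_k$ and injection $M_k\,k\cdot\bar P(p)$. Their couplings are as follows.

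- Machines at different sites $k,l$ have $B^0=b_{kl}/n$ and $G=g_{kl}/n$. The diagonal conductance is $g_{kk}$.
- Different machines at the same site $k$ have $B^0=b_k^*>0$ and $G=0$.
- Choose mutually orthogonal nonzero vectors $w^{k,h}\in\mathbb Q^n$, for $(k,h)\in\mathcal T$, each with sum zero. For every $(k,h)$, add $w^{k,h}_\iota$ to a symmetric matrix $B^1$ between $(k,\iota)$ and each machine at the sites $k\pm h$. Set $B=B^0+aB^1$, with $a>0$ small.

When every machine at site $k$ has angle $k\cdot\xi$, the matrix $B^1$ exerts no force. At the middle site the two sines cancel, and at the outer sites the weights sum to zero. By Lemma 4.2, $\delta_{(k,\iota)}=k\cdot\xi(t)$ therefore solves the undisturbed equation (1.1) whenever $\xi$ solves (4.3). We take

$$\bar\delta_{(k,\iota)}(p)=k\cdot(\bar q(p),0).$$

The faulted machine $i_0$ is any machine at the site $k^*=(0,\alpha_1,\dots,\alpha_1)$.

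### 4.3 Transversal stability

Call the case $\sigma=0$, $p=0$ the *base system*. Without the disturbance it does not depend on $f$, $c_j$ or $\varepsilon$. Its linearization at the operating point is $\ddot\psi+\gamma\dot\psi+L\psi=0$, where

$$(L\psi)_i=M_i^{-1}\sum_j\big(B_{ij}\cos\bar\delta_{ij}-G_{ij}\sin\bar\delta_{ij}\big)(\psi_i-\psi_j).$$

In the base system $F^1$ is proportional to $\gamma$. Hence $L=L_0+aL_1+\gamma L_2$, where the terms come from $B^0$, $B^1$ and $G$ respectively.

Give $\mathbb R^N$ the inner product weighted by the inertias, with norm $\|\cdot\|$. Then $L_0$ and $L_1$ are self-adjoint. The space $\mathcal A$ of affine functions of the site is invariant under $L$, by Sect. 4.2.

**Lemma 4.3** *The numbers $b_k^*$ and the vectors $w^{k,h}$ can be fixed so that the following hold for every small $a>0$ and all sufficiently small $\gamma>0$, depending on $a$.*

(i) *Every eigenvalue $\mu$ of $L$ on $\mathbb R^N/\mathcal A$ satisfies $(\operatorname{Im}\mu)^2<\gamma^2\operatorname{Re}\mu$. Equivalently, both roots of $z^2+\gamma z+\mu$ have negative real part.*

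(ii) *The space $\mathcal A$ has an $L$-invariant complement. The projection onto $\mathcal A$, along this complement, of the unit vector of machine $i_0$ has the form $\mathrm{const}+k\cdot(q,x)$ with every $x_j\ne0$.*

*Proof* (i) Split $\mathbb R^N$ into vectors that are constant at each site and vectors with sum zero at each site. On the first space, $L_0$ is an operator $\bar L$ independent of the $b_k^*$. It is positive semidefinite, and its kernel consists of the constants. On the second space, $L_0$ acts at site $k$ as multiplication by

$$M_k^{-1}\Big(\sum_lb_{kl}\cos((k_0-l_0)\varphi)+nb_k^*\Big).$$

Choose the rational numbers $b_k^*>0$ so that all these multipliers equal one number $\mu_*>2+\max(\|\bar L\|,\|L_2\|^2)$.

Let $\psi$ be constant at each site. Direct computation shows that the part of $L_1\psi$ at site $k$ is

$$-nM_k^{-1}\sum_h\cos(h_0\varphi)\,\Delta_h\psi(k)\,w^{k,h}.$$

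Thus $L_1\psi$ lies in the second space, $L_1\mathcal A=0$, and

$$\|L_1\psi\|^2=\sum_{(k,h)\in\mathcal T}n^2M_k^{-1}\cos^2(h_0\varphi)\,|w^{k,h}|^2\,(\Delta_h\psi(k))^2. \tag{4.4}$$

The cosines are positive by the choice of $\varphi$.

Let $\mathcal E$ be an eigenspace of $\bar L$ in $\mathcal A^\perp$, with eigenvalue $\mu>0$. By Lemma 4.2(iii), the form (4.4) is positive definite on $\mathcal E$.

We claim that its eigenvalues on $\mathcal E$ are distinct for generic lengths of the $w^{k,h}$. Select functionals $\Delta_h\psi(k)$ forming a basis of the dual of $\mathcal E$. Give their squares the weights $\beta,\beta^2,\dots$, and give all other squares weight zero. By the min-max principle, the eigenvalues then have orders $\beta,\beta^2,\dots$ as $\beta\to0$. So the discriminant is a nonzero polynomial in the weights, which proves the claim. Rescale the $w^{k,h}$ by nonzero rationals so that the eigenvalues are distinct on every such $\mathcal E$.

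The compression of $L_1$ to $\mathcal E$ is zero. Second-order perturbation theory [9, Chap. II] shows that $\mu$ splits into the eigenvalues

$$\mu-\frac{a^2\mu'}{\mu_*-\mu}+O(a^3),$$

where $\mu'$ runs over the eigenvalues of (4.4) on $\mathcal E$. Hence, for small $a>0$, every eigenvalue of $L_0+aL_1$ on $\mathcal A^\perp$ is either simple and positive, or larger than $\mu_*-1$. None of them is an eigenvalue on $\mathcal A$.

Now add $\gamma L_2$. The operator it induces on the quotient has norm at most $\gamma\|L_2\|$. For small $\gamma$ the simple eigenvalues remain real and positive. Since the unperturbed operator is self-adjoint, the others satisfy $|\operatorname{Im}\mu|\le\gamma\|L_2\|$ and $\operatorname{Re}\mu>\mu_*-2>\|L_2\|^2$. This proves (i).

(ii) The spectra on $\mathcal A$ and on the quotient remain disjoint for small $\gamma$. So the invariant complement exists, and the projection along it tends to the orthogonal projection as $\gamma\to0$. For the orthogonal projection, $\xi=(q,x)$ solves

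$$\Big(n\sum_kM_k\,kk^T\Big)\xi=M_{k^*}k^*.$$

The matrix is positive definite on $E$ and commutes with $\mathcal G$, so it is block diagonal. Every planar component of $k^*$ is nonzero. Hence every $x_j$ is nonzero, and this persists for small $\gamma$. □

The lossless inductive network $(M,B^0)$ is now fixed. It depends only on $m,d,D_2,\eta,\delta_{\max}$. Given $\rho>0$, fix rational $a,\gamma$ as in Lemma 4.3 so that the base system is $\rho/2$-close to it.

By symmetry $\sum M_kk=0$. So every configuration has a unique decomposition

$$\delta-\delta_c=k\cdot(q,x)+\delta^\perp,\qquad\delta^\perp\in\mathcal A^\perp.$$

On the state space modulo rotation we use the global coordinates $x$ and

$$e=\big(e_1,\ q-\bar q,\ \dot q,\ \delta^\perp,\ \dot\delta^\perp\big),\qquad e_1=\dot x-X(x,\bar q).$$

**Theorem 4.1** *For this network and this $\rho$, there are constants $\kappa,K_0>0$ and $r_0\in(0,1]$, and an inner product for $e$, with the following property. Let $f$ be any rational polynomial map of degree at most $D_2$, and let the $c_j$ be positive rationals. Take $\varepsilon$ small enough, and then $\sigma>0$ small enough. Then the system is $\rho$-close to $(M,B^0)$, and for all $p\in\mathcal P$ its undisturbed equations read*

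$$\dot x=X(x,\bar q)+e_1,\qquad\dot e=\mathcal H(x,e)\,e, \tag{4.5}$$

*where, with $|e|$ denoting the norm of that inner product,*

$$\langle e,\mathcal He\rangle\le-\kappa|e|^2\ \ \text{if }|x|,|e|\le r_0,\qquad\langle e,\mathcal He\rangle\le K_0|e|^2\ \ \text{if }|e|\le1. \tag{4.6}$$

*Thus $\{e=0\}$ is invariant, it is attracting near the operating point, and (4.2) holds exactly on it. If $f_j(0,p)<0$ for all $j$ and $p$, the operating points satisfy Assumption 2.1(ii).*

*Proof* We have already shown that $\{e=0\}$ is invariant. So the right side of the equation for $e$ vanishes at $e=0$. Integrating its $e$-derivative along the segment from $0$ to $e$ gives (4.5).

For the base system, the eigenvalues of $\mathcal H(0,0)$ are of three kinds:

- the roots in Lemma 4.3(i);
- the roots of $z^2+\gamma z+\cos\varphi$ and $z^2+\gamma z+1$, coming from $q$;
- the numbers $-\gamma\pm\mathrm i\sqrt3\,\nu_j$, coming from $\dot e_1=-(\gamma+DX^0(0))e_1$.

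All have negative real part. Choose the inner product from the Lyapunov equation of this matrix.

Take $\sigma$ so small that the coefficients of $\sigma Y$ are at most $\varepsilon$ in absolute value. As $\varepsilon\to0$, the data $G$, $P$, $\bar q$ and the coefficients of $X$ then tend to those of the base system, uniformly in $p$. This gives $\rho$-closeness and, by continuity, the first bound in (4.6). The second holds because $\mathcal H$ is continuous and periodic in $x$.

The linearization of (4.5) at the origin is block triangular. The $j$th block of $D_xX(0,\bar q)$ has symmetric part $\frac12\sigma f_j(0,p)\,\mathrm{Id}$. This gives exponential stability when all $f_j(0,p)<0$. Finally, $|\bar\delta_i-\bar\delta_c|\le\eta/2+C\varepsilon<\eta$. □

## 5 Feasible sets, transfer capability and clearing time

We now combine Sects. 3 and 4. From here on, $(M,B^0)$ is the network belonging to the dimension and degree bound of Proposition 3.1. It depends only on $m,\eta,\delta_{\max}$.

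### 5.1 Characterization of the feasible sets

Put $\bar r(\tau)=2\sin^2(\sqrt3\,\tau)$ and $\bar s(\tau)=\sec^2(\sqrt3\,\tau/2)$. Both increase on $[0,\frac9{10}]$, and

$$\bar r(\tfrac23)>1.6,\qquad\bar s(\tfrac23)<1.45,\qquad1.95<\bar s(\tfrac9{10})<2. \tag{5.1}$$

**Theorem 5.1** *Let $U^-,U^+\subset\mathcal K$ be disjoint and effectively open, and let $\rho>0$. There is a system satisfying Assumption 2.1 and $\rho$-close to $(M,B^0)$, together with a computable function $s(\tau,p)$ on $[\frac23,\frac9{10}]\times\mathcal P$ with $|s(\tau,p)-\bar s(\tau)|\le\frac1{20}$, such that on this domain the system*

- *recovers if $(s(\tau,p),p)\in U^-$;*
- *fails if $(s(\tau,p),p)\in U^+$;*
- *oscillates otherwise.*

*If $[0,\frac32]\times\{p\}\subset U^-$, the system also recovers at $p$ for every $\tau\in[0,\frac23]$.*

*Proof* Take $f$ from Proposition 3.1 and apply Theorem 4.1. We choose, in this order, constants $\beta$, $c_j$, $\beta'$, $t_0$, $\varepsilon$ and $\sigma$. All estimates are uniform in $\tau\in[0,\frac9{10}]$ and $p\in\mathcal P$.

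(i) *The state produced by the fault.* Define

$$\Gamma(\tau)=\bar r(\tau)\,\big(1,\ \bar s(\tau),\ 6+v^0_3,\dots,6+v^0_d\big).$$

Since $\bar r\bar s=8\sin^2(\sqrt3\,\tau/2)$, each $\Gamma_j(\tau)$ is a positive constant times $\sin^2(\omega_j\tau/2)$, where $\omega_j=\sqrt3\,\nu_j$.

We have $\Gamma(0)=0$, and $\Gamma(\tau)$ is admissible for $\tau>0$. By compactness there is $\beta\in(0,1)$ such that every $J$ with $|J-\Gamma(\tau)|\le\beta$ satisfies at least one of the following:

- $J\in\mathcal O$ and $\tau<\frac23$;
- $J$ is admissible, $|r-\bar r(\tau)|\le\frac1{10}$ and $|s-\bar s(\tau)|\le\frac1{20}$.

Divide the deviation of the state from the operating point by $\varepsilon$. As $\varepsilon\to0$, it converges uniformly on bounded time intervals to the response of the linearized base system to a fault of unit size. Decompose that response by Lemma 4.3(ii). After clearing, the complementary part and the $q$-part decay exponentially. The remaining parts satisfy

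$$\ddot x_j+\gamma\dot x_j=(A_j^2+\gamma A_j)x_j+o_j\mathbf 1_{[0,\tau)},\qquad A_j=\nu_jDX^*(0),\quad o_j\ne0.$$

The vector $z_j=\dot x_j+(A_j+\gamma)x_j$ solves $\dot z_j=A_jz_j+o_j\mathbf 1_{[0,\tau)}$. So after clearing

$$|z_j|=2|o_j|\,|\sin(\omega_j\tau/2)|/\omega_j.$$

The vector $\dot x_j-A_jx_j$ decays at rate $\gamma$, and $|(2A_j+\gamma)x_j|^2=(4\omega_j^2+\gamma^2)|x_j|^2$. Hence $|x_j|^2/2$ converges, uniformly in $\tau$, to a positive constant times $\sin^2(\omega_j\tau/2)$.

Choose rational $c_j$ so that the vector of these limits, divided componentwise by the $c_j$, is within $\beta/4$ of $\Gamma(\tau)$. Given $\beta'>0$, we can then choose an integer $t_0\ge1$ such that, for all small $\varepsilon$,

$$|J(t_0)-\Gamma(\tau)|\le3\beta/4,\qquad|e(t_0)|\le\beta'\varepsilon. \tag{5.2}$$

Up to time $t_0$ the deviation from the operating point is $O(\varepsilon)$.

(ii) *Comparison with an exact orbit.* Let $\chi(J)\in[0,1]$ be a computable $C^1$ function equal to $1$ for $|J|_\infty\le50$ and to $0$ for $|J|_\infty\ge51$. For $t\ge t_0$, consider the *modified system* obtained by replacing $Y$ with $\chi Y$ in the first equation of (4.5).

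As long as $|J|_\infty\le52$ we have $|x|\le C\varepsilon<r_0$. Then (4.6) gives $|e|\le\beta'\varepsilon e^{-\kappa(t-t_0)}$, and

$$\dot J=\sigma\chi\Theta\mathcal F(J,p)+\varrho(t),\qquad|\varrho|\le C\varepsilon^{-2}|x|\,|e|\le C\beta'e^{-\kappa(t-t_0)}.$$

The constant $C$ does not depend on $\beta'$, $t_0$, $\varepsilon$ or $\sigma$. Fix $\beta'$ so that $C\beta'\le\kappa\beta/8$. Then $\int|\varrho|\le1/8$, so $|J|_\infty$ never reaches $52$. The estimates therefore hold for all $t\ge t_0$.

For small $\sigma$, the field $\sigma\chi\Theta\mathcal F$ has Lipschitz constant at most $\kappa/2$. Let $\Psi_t$ be its flow. The derivative of $\Psi_{t_0-t}(J(t))$ has norm at most $e^{\kappa(t-t_0)/2}|\varrho(t)|$. So this point converges as $t\to\infty$. Let $\hat J(t)$ be the orbit of $\Psi$ that starts from the limit at time $t_0$. Then

$$|J(t)-\hat J(t)|\le\int_t^\infty e^{\kappa(t'-t)/2}|\varrho(t')|\,dt'\le\frac\beta4e^{-\kappa(t-t_0)}. \tag{5.3}$$

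By (5.2), $|\hat J(t_0)-\Gamma(\tau)|\le\beta$. Moreover $\hat J(t_0)$ is a limit of finite-time solutions, with a uniform exponential rate. It is therefore a computable function of $(\tau,p)$.

Whenever $\hat J(t_0)$ is admissible, define

$$s(\tau,p)=\hat J_2(t_0)/\hat J_1(t_0),\qquad\lambda=(s(\tau,p),p).$$

For $\tau\ge\frac23$ it is admissible, $s$ obeys the stated bound, and $\hat J_1(t_0)>\frac32$ by (5.1).

(iii) *Bounded cases.* Suppose that $\hat J(t_0)\in\mathcal O$, or that $\hat J(t_0)$ is admissible and $\lambda\notin U^+$. By Proposition 3.1, $|\hat J|_\infty<28$ for all time. By (5.3) the cutoff never acts, so the modified trajectory is the true one. In particular $\sup\theta\le\eta/2+C\varepsilon<\eta$.

If $\hat J(t_0)\in\mathcal O$ or $\lambda\in U^-$, then $\hat J\to0$. Hence $(x,e)\to0$, and the system recovers. This also proves the last assertion of the theorem, since $s<\frac32$ for $\tau\le\frac23$. If $\tau\ge\frac23$ and $\lambda\notin U^-\cup U^+$, then $\hat J_1>\frac32$ for all time, and the system oscillates.

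(iv) *Failure.* Let $\tau\ge\frac23$ and $\lambda\in U^+$. The trajectory must now be followed beyond the region of attraction of the manifold. We show that it spends too little time there to move away from the manifold.

Let $\tilde J$ solve (4.2) with $\tilde J(t_0)=\hat J(t_0)$. Put $\tilde r=\tilde J_1$, $\tilde I_j=c_j\varepsilon^2\tilde J_j$ and $I_0=r_0^2/(3d)$. A trajectory cannot leave the ball $|x|<r_0$ while all $I_j<I_0$. Let $t_1<t_2<t_3$ be the first times at which

$$\tilde r=4,\qquad\max_j\tilde I_j=I_0/2,\qquad\max_j\tilde I_j=1.$$

They exist, in this order for small $\varepsilon$, by Proposition 3.1(v).

Before $t_1$ we have $|d\tilde r/dt|\le C\sigma$. On $[t_1,t_3]$ we have $d\tilde r/dt\ge2^{-d}\sigma\tilde r^2$. Also $\tilde r(t_2)\ge\varepsilon^{-2}/C$. Therefore

$$t_1-t_0\ge\frac{c_0}\sigma,\qquad t_3-t_1\le\frac C\sigma,\qquad t_3-t_2\le\frac{C\varepsilon^2}\sigma,$$

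where $c_0>0$ and $C$ are independent of $\varepsilon$ and $\sigma$. Fix $\varepsilon$ so small that $K_0C\varepsilon^2\le\kappa c_0/2$.

Up to $t_1$ we have $|\tilde J|_\infty\le44$. So on that interval $\tilde J=\hat J$, and the modified trajectory is the true one. By (ii), both $|e(t_1)|$ and $|J(t_1)-\tilde J(t_1)|$ are at most $e^{-\kappa c_0/\sigma}$.

Follow the true trajectory on $[t_1,t_3]$ for as long as

$$|e|<r_0\qquad\text{and}\qquad\max_j|I_j-\tilde I_j|<I_0/2. \tag{5.4}$$

By (4.6), $|e|$ does not increase before $t_2$, and it grows at rate at most $K_0$ afterwards. Hence $|e|\le e^{-\kappa c_0/(2\sigma)}$.

Thus $J$ satisfies (4.2) with an error at most $C_\varepsilon e^{-\kappa c_0/(2\sigma)}$, where $C_\varepsilon$ is independent of $\sigma$. The right side of (4.2) has Lipschitz constant at most $\sigma C_\varepsilon$ on the region concerned. Since $t_3-t_1\le C/\sigma$, Gronwall's inequality gives

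$$|J-\tilde J|\le C_\varepsilon'\,\sigma^{-1}e^{-\kappa c_0/(2\sigma)}.$$

Both bounds tend to zero with $\sigma$. So for small $\sigma$, (5.4) holds up to $t_3$.

At time $t_3$ some $I_j\ge1/2$. Then $|x_j|\ge1$, and $|\alpha_n\cdot x_j|\ge1/\sqrt3$ for some $n$. For a machine at the site $R_0\alpha_n$ of the $j$th plane,

$$|\delta_i-\delta_c|\ge R_0/\sqrt3-C|e|>\delta_{\max}$$

when $\sigma$ is small. The system fails. □

**Theorem 5.2** *Fix $m\ge1$ and $0<\eta<\delta_{\max}$. There is a lossless inductive network such that the following are equivalent for any subsets $U^-,U^+$ of $\mathcal P=[0,1]^m$.*

(a) *$U^-$ and $U^+$ are disjoint and effectively open.*

(b) *For every $\rho>0$, some system satisfying Assumption 2.1 and $\rho$-close to this network, with $\tau=9/10$, recovers on $U^-$, fails on $U^+$, and oscillates elsewhere.*

(c) *Some system satisfying Assumption 2.1, with some rational $\tau$, recovers exactly on $U^-$ and fails exactly on $U^+$.*

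*In particular, under Assumption 2.1 and for rational $\tau$, the feasible sets of (1.2) with $T=\infty$ are exactly the effectively closed subsets of $\mathcal P$.*

*Proof* For (a)⇒(b), apply Theorem 5.1 to the sets $[0,3]\times U^\pm$. The implication (b)⇒(c) is immediate, and (c)⇒(a) is Proposition 2.1. □

### 5.2 Available transfer capability

Let $m=1$ and $\tau=9/10$, so that $p$ measures transfer in a fixed direction. Let $p^*(T)$ be the largest $p$ feasible for (1.2). If the problem with $T=\infty$ is feasible, compactness shows that $p^*(T)$ decreases to $p^*(\infty)$.

**Corollary 5.1** *For every $\rho>0$ there is a system satisfying Assumption 2.1 and $\rho$-close to $(M,B^0)$ whose feasible set for $T=\infty$ is an interval $[0,p^*(\infty)]$, and which has the following properties.*

(i) *The number $p^*(\infty)$ is noncomputable.*

(ii) *For every computable nonincreasing sequence of positive rationals $g(T)\to0$, we have $p^*(T)-p^*(\infty)>g(T)$ for all sufficiently large integers $T$.*

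(iii) *Every r.e. set of rational dispatches that are feasible for $T=\infty$ has supremum strictly below $p^*(\infty)$.*

*Proof* Take $U^-=\emptyset$ and $U^+=(1-\Omega,1]$ in Theorem 5.2(b). Then $p^*(\infty)=1-\Omega$, which gives (i). If (iii) were false, $\Omega$ could be approximated by computable sequences from both sides, and would be computable.

For (ii), let $T_n$ be the first integer with $g(T_n)\le2^{-n}$. By approximating $\max_{[0,T_{n+1}]}\theta$, we obtain a terminating test that says "yes" when this maximum exceeds $\delta_{\max}$ and "no" when it is below $\eta$. Apply it to the multiples of $2^{-n}$ in $[0,1]$. Let $q_n$ be the least one with answer "yes", or $1$ if there is none. Then $(q_n)$ is computable, and

$$p^*(\infty)<q_n\le p^*(T_{n+1})+2^{-n}.$$

If the inequality in (ii) fails for some $T\in[T_n,T_{n+1})$, then $|q_n-(1-\Omega)|\le2^{1-n}$. By (F2) this happens for only finitely many $n$. □

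Part (iii) applies to every algorithm that certifies only feasible dispatches, such as a search over sum-of-squares Lyapunov functions of all degrees combined with validated simulation. On this one system, such an algorithm leaves an interval of feasible transfers uncertified, however long it runs.

The difficulty does not come from how the oscillating cases are classified.

**Corollary 5.2** *For every $\rho>0$ there is a system satisfying Assumption 2.1 and $\rho$-close to $(M,B^0)$ with the following property. No algorithm halts on every rational $p\in[0,1]$, answers "stable" whenever the system recovers, and answers "unstable" whenever it fails.*

*Proof* Take disjoint r.e. sets $A^-,A^+$ of positive integers that no decidable set separates. Let $U^\pm$ be the union, over $n\in A^\pm$, of the open intervals with center $2^{-n}$ and radius $2^{-n-2}$. Apply Theorem 5.2(b). Running such an algorithm at $p=2^{-n}$ would separate $A^-$ from $A^+$. □

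### 5.3 Critical clearing time

Fix the dispatch $p=0$. Return to the operating point and the angle limit give two definitions of the CCT:

$$\tau^-=\sup\{\tau:\ \text{the system recovers for every clearing time in }[0,\tau]\},$$

$$\tau^+=\inf\{\tau:\ \text{the system fails with clearing time }\tau\}.$$

**Corollary 5.3** *For every $\rho>0$ there is a system satisfying Assumption 2.1 and $\rho$-close to $(M,B^0)$ for which $\frac23<\tau^-<\tau^+<\frac9{10}$ and both numbers are noncomputable. The value of $\tau^+$ is the same for every angle limit in $[\eta,\delta_{\max}]$.*

*Proof* Put $s^-=\frac32+\frac\Omega{10}$ and $s^+=\frac{19}{10}-\frac\Omega{10}$. The sets $U^-=[0,s^-)\times\mathcal P$ and $U^+=(s^+,3]\times\mathcal P$ are disjoint and effectively open. Apply Theorem 5.1.

The system recovers for $\tau\le\frac23$. By (5.1), $s(\frac23,0)<s^-<s^+<s(\frac9{10},0)$. Continuity of $s$ gives the stated inequalities, together with

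$$s(\tau^-,0)=s^-,\qquad s(\tau^+,0)=s^+.$$

The function $s$ is computable and the numbers $s^\pm$ are not. Hence $\tau^\pm$ are noncomputable. The last assertion holds because, for $\tau\le\frac9{10}$, the number $\sup\theta$ is either below $\eta$ or above $\delta_{\max}$. □

## 6 Final comments

For the classical model with rational data and an unlimited horizon, the only general restriction on an OTS feasible set is that infeasibility can be detected by simulation. Methods for the finite-horizon SIP, such as those of [5, 16], are not affected for a fixed $T$. However, no computable rule for choosing $T$ gives them a guaranteed accuracy for the unlimited problem on all systems, and no algorithm computes the CCT of every system to a prescribed tolerance.

These are worst-case statements. The networks are very large, the damping, the fault and the range of injections are small, and the failures occur very late. The small transfer conductances are tuned to offset the damping of selected modes. We do not claim that noncomputability survives arbitrary perturbation of the data, or that it occurs in an existing grid.

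The results do show that small losses, small operating angles and exponential stability of the operating point are together insufficient for a general error bound. It remains to find verifiable conditions under which such a bound exists, for example a damping margin relative to the conductances, and to determine the least number of machines for which the CCT can be noncomputable.

## References

1. Abhyankar, S., Geng, G., Anitescu, M., Wang, X., Dinavahi, V.: Solution techniques for transient stability-constrained optimal power flow – Part I. IET Gener. Transm. Distrib. (2017). doi:10.1049/iet-gtd.2017.0345
2. Bienstock, D., Verma, A.: Strong NP-hardness of AC power flows feasibility. Oper. Res. Lett. **47**, 494–501 (2019)
3. Bournez, O., Graça, D.S., Pouly, A.: Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. J. ACM **64**(6), Article 38 (2017)
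4. Branicky, M.S.: Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor. Comput. Sci. **138**, 67–100 (1995)
5. Chen, L., Tada, Y., Okamoto, H., Tanabe, R., Ono, A.: Optimal operation solutions of power systems with transient stability constraints. IEEE Trans. Circuits Syst. I **48**, 327–339 (2001)
6. Chiang, H.-D.: Study of the existence of energy functions for power systems with losses. IEEE Trans. Circuits Syst. **36**, 1423–1429 (1989)
7. Downey, R.G., Hirschfeldt, D.R.: Algorithmic Randomness and Complexity. Springer, New York (2010)
8. Graça, D.S., Zhong, N.: An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. Theory Comput. Syst. **57**, 478–520 (2015)
9. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
10. Korda, M.: Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058 (2026)
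11. Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press, Cambridge (1993)
12. Mešter, M.: A time-to-boundary margin for transient stability: unifying critical clearing time and operating-point drift. arXiv:2607.02070 (2026)
13. Richardson, D.: Some undecidable problems involving elementary functions of a real variable. J. Symb. Log. **33**, 514–520 (1968)
14. Shevchenko, I.O., Liu, J., Liu, X.: Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434 (2026)
15. Tao, T.: On the universality of potential well dynamics. Dyn. Partial Differ. Equ. **14**, 219–238 (2017)
16. Tong, X., Wu, S.-Y., Zhou, R.: New approach for the nonlinear programming with transient stability constraints arising from power systems. Comput. Optim. Appl. **45**, 495–520 (2010)
17. Weihrauch, K.: Computable Analysis: An Introduction. Springer, Berlin (2000)
18. Zhong, N.: Computational unsolvability of domains of attraction of nonlinear systems. Proc. Am. Math. Soc. **137**, 2773–2783 (2009)
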